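\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}_T}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Exa}{Example}[section]

\title{Additive enlargements of a maximally monotone operator\\ as diagonals of $\epsilon$-subdifferentials}
\author{Claude}
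\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a maximally monotone operator on a reflexive Banach space. Burachik, Mart\'inez-Legaz, Rezaie and Th\'era showed that the diagonal of the $\epsilon$-subdifferential of a convex representation of $T$ is an additive enlargement of $T$. We ask whether every closed additive enlargement arises in this way. It does if the representation may be a difference of convex functions, or if one real variable is added to the space. Otherwise the answer is negative for \emph{every} operator with more than one closed enlargement, and the exceptions are dense in the Attouch--Wets topology. In finite dimensions, and more generally under an interiority condition, the diagonals are nowhere dense among the additive enlargements. That condition cannot be omitted: for a compact positive definite operator on $\ell^2$ they are dense.
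\end{abstract}

\section{Introduction}

Let $X$ be a real reflexive Banach space and let $T:X\rightrightarrows X^*$ be maximally monotone. Approximate solutions of the inclusion $0\in T(x)$ are commonly described by an \emph{enlargement} of $T$, a mapping $E:\R_+\times X\rightrightarrows X^*$ whose first variable measures the admitted error. The model is the $\epsilon$-subdifferential of Br{\o}ndsted and Rockafellar \cite{BR}. Svaiter \cite{S00} introduced a family $\E(T)$ of enlargements with the same basic properties, and Burachik and Svaiter \cite{BS} put its closed members in bijection with Fitzpatrick's family $\cH(T)$ of convex representations of $T$ \cite{F}. All enlargements in this paper are closed.

An enlargement $E$ is \emph{additive} if
\begin{equation}\label{eq:add}
\langle x_1-x_2,x_1^*-x_2^*\rangle\ge-(\epsilon_1+\epsilon_2)
\quad\text{whenever } x_1^*\in E(\epsilon_1,x_1),\ x_2^*\in E(\epsilon_2,x_2).
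\end{equation}
The $\epsilon$-subdifferential is additive, but a general member of $\E(T)$ need not be. The set $\E_a(T)$ of additive enlargements was described by a conjugacy inequality in \cite{BS}; see \cite{BC} for an extension to positive sets. Its maximal elements correspond to autoconjugate representations, which were obtained by Zorn's lemma in \cite{S03} and by an explicit formula in \cite{BW}.

Burachik, Mart\'inez-Legaz, Rezaie and Th\'era \cite{BMRT} found a way to produce additive enlargements of any $T$ from an actual $\epsilon$-subdifferential. With $h\in\cH(T)$ they associate the ``diagonal''
\begin{equation}\label{eq:Th}
\breve T_h(\epsilon,x):=\{x^*\in X^*:(x^*,x)\in\partial_{2\epsilon}h(x,x^*)\},
\end{equation}
and they prove that $\E_\cH(T):=\{\breve T_h:h\in\cH(T)\}$ is contained in $\E_a(T)$. This suggests a converse question, which does not seem to have been raised: \emph{is every additive enlargement such a diagonal?} In terms of representations, one is given an additive $g$ and has to solve
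\begin{equation}\label{eq:main}
h(x,x^*)+h^*(x^*,x)=2g(x,x^*)
\end{equation}
for $h$. We obtain the following answers.

\begin{itemize}
\item Equation \eqref{eq:main} always has an explicit solution that is a difference of convex functions. Every additive enlargement of $T$ is also a section of a member of $\E_\cH(T\times\mathrm{Id}_\R)$. Each of these properties characterizes additivity (Theorem~\ref{thm:rep}).
\item The equality $\E_\cH(T)=\E_a(T)$ holds only when $T$ has a single enlargement. For every other $T$, the set $\E_a(T)\setminus\E_\cH(T)$ is dense in $\E_a(T)$. Under an interiority condition, automatic in finite dimensions, $\E_\cH(T)$ is then nowhere dense in $\E_a(T)$ (Theorem~\ref{thm:main}).
\item For a compact positive definite operator on $\ell^2$, both $\E_\cH(T)$ and its complement are dense in $\E_a(T)$ (Theorem~\ref{thm:compact}).
\end{itemize}

The operators with a single enlargement are the uniquely representable operators studied by Armeniakos and Daniilidis \cite{AD}. They include normal cone operators and skew linear operators. We need no structural information about them.

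The paper is arranged as follows. Section~2 contains the definitions and two auxiliary lemmas. In Section~3 we prove the two representations, and we determine when $\breve T_h$ is maximally additive. In Section~4 we find a local obstruction to solving \eqref{eq:main} in $\cH(T)$ and insert it near an arbitrary additive enlargement. Section~5 treats subdifferentials.

\section{Basic Definitions}

Throughout, $X$ is reflexive and $T$ is maximally monotone. We give $Z:=X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and $Z\times\R$ the maximum norm. Balls $B(\cdot,\rho)$ are closed, and $B_R$ is the ball of $Z\times\R$ with center $0$ and radius $R$. For $z=(x,x^*)$ and $w=(y,y^*)$ put
\[
[z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad
\pi(z):=\langle x,x^*\rangle=\tfrac12[z,z].
\]
The map $w\mapsto[\cdot,w]$ is an isometry of $Z$ onto $Z^*$. For a proper function $h:Z\to\R\cup\{+\infty\}$, convex or not, let
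\[
\cJ h(z):=h^*(x^*,x)=\sup_{w\in Z}\{[z,w]-h(w)\},\qquad \cA h:=\tfrac12(h+\cJ h).
\]
We also write
\[
L^h(\epsilon,x):=\{x^*:h(x,x^*)\le\langle x,x^*\rangle+\epsilon\}.
\]

\subsection{The families $\E(T)$ and $\cH(T)$}

\begin{Def}
The family $\E(T)$ consists of the mappings $E:\R_+\times X\rightrightarrows X^*$ with norm-closed graph that are nondecreasing in $\epsilon$, satisfy $T(x)\subset E(0,x)$, and obey the following transportation formula. If $x_j^*\in E(\epsilon_j,x_j)$ for $j=1,2$ and $\alpha\in[0,1]$, then
\[
\epsilon:=\alpha\epsilon_1+(1-\alpha)\epsilon_2+\alpha(1-\alpha)\langle x_1-x_2,x_1^*-x_2^*\rangle\ge0
\]
and $\alpha x_1^*+(1-\alpha)x_2^*\in E(\epsilon,\alpha x_1+(1-\alpha)x_2)$.

The family $\cH(T)$ consists of the lower semicontinuous convex functions $h$ on $Z$ such that $h\ge\pi$, with equality on $\gph T$. We put $\cH_a(T):=\{g\in\cH(T):\cJ g\le g\}$.
\end{Def}

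An additive enlargement is called \emph{max-add} if it is maximal in $\E_a(T)$ for inclusion of graphs. We use the following known facts.

\begin{Thm}[\cite{F,BS,S03}; see also {\cite[Proposition 3.2]{BMRT}}]\label{thm:known}
\leavevmode
\begin{itemize}
\item[(a)] The smallest element of $\cH(T)$ is $\F(z):=\sup_{a\in\gph T}\{[z,a]-\pi(a)\}$, and the largest is $\sigma_T:=\cJ\F$. The map $\cJ$ is an order-reversing involution of $\cH(T)$. Each $h\in\cH(T)$ equals $\pi$ exactly on $\gph T$.
\item[(b)] The map $g\mapsto L^g$ is a bijection of $\cH(T)$ onto $\E(T)$. The enlargement $L^g$ is additive if and only if $g\in\cH_a(T)$, and max-add if and only if $\cJ g=g$.
\end{itemize}
\end{Thm}

Formula \eqref{eq:Th} makes sense for every proper $h$, with the usual definition of $\partial_\epsilon h$. That definition gives $\breve T_h=L^{\cA h}$, as in \cite[Proposition 3.1]{BMRT}. Thus $\E_\cH(T)$ corresponds to the range $\cA(\cH(T))$.

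Let $g=\cA h$ and $u:=h-g$ on $\dom g$, so that $h=g+u$ and $\cJ h=g-u$ there. The Fenchel--Young inequality, applied in both orders, gives
\begin{equation}\label{eq:dom}
|u(z)-u(w)|\le g(z)+g(w)-[z,w]\qquad(z,w\in\dom g).
\end{equation}
In particular, the right-hand side is nonnegative. Since $\pi(z-w)=\pi(z)+\pi(w)-[z,w]$, it follows that $\breve T_h$ satisfies \eqref{eq:add} for every proper $h$.

\subsection{Additive sets}

For $p=(z,r)$ and $q=(w,t)$ in $Z\times\R$, put
\[
\Delta(p,q):=r+t-[z,w].
\]
This function is symmetric, continuous, and affine in each variable. We have $q\in\epi\cJ g$ if and only if $\Delta(q,\cdot)\ge0$ on $\epi g$. In particular,
\begin{equation}\label{eq:Fsigma}
q\in\epi\F\iff\Delta(q,\cdot)\ge0\text{ on }\epi\sigma_T.
\end{equation}
We call $\Gamma\subset Z\times\R$ \emph{additive} if $\Delta\ge0$ on $\Gamma\times\Gamma$. A function $g\in\cH(T)$ belongs to $\cH_a(T)$ exactly when $\epi g$ is additive.

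\begin{Lem}\label{lem:gen}
Let $\Gamma\subset\epi\F$ be additive. Then $\overline{\conv}(\Gamma\cup\epi\sigma_T)$ is the epigraph of a function $g_\Gamma\in\cH_a(T)$. If $q=(w,t)\in\epi\F$ and $\Delta(q,\cdot)\ge0$ on $\Gamma$, then $g_\Gamma\ge[\cdot,w]-t$.
\end{Lem}

\begin{proof}
The hull is closed and convex and contains a vertical half-line, so it is an epigraph. It lies between $\epi\sigma_T$ and $\epi\F$, whence $g_\Gamma\in\cH(T)$. By \eqref{eq:Fsigma}, the set $\Gamma\cup\epi\sigma_T$ is additive and $\Delta(q,\cdot)\ge0$ on it. Both properties pass to the closed convex hull.
\end{proof}

\subsection{Convergence of enlargements}

For $g,g'\in\cH(T)$ and $R>0$, let $\haus_R(g,g')$ be the least $\epsilon\ge0$ such that
\[
\dist(\cdot,\epi g')\le\epsilon\text{ on }\epi g\cap B_R,\qquad
\dist(\cdot,\epi g)\le\epsilon\text{ on }\epi g'\cap B_R.
\]
The sets $\{g':\haus_R(g,g')\le\epsilon\}$, with $R,\epsilon>0$, form a neighborhood base at $g$ for a metrizable topology, the \emph{Attouch--Wets topology} \cite[Section 3.1]{Beer}. We transfer it to $\E(T)$ through $g\mapsto L^g$. The bijection $(z,r)\mapsto(r-\pi(z),z)$ carries $\epi g$ onto $\gph L^g$, and it and its inverse are Lipschitz on bounded sets. Hence this is Attouch--Wets convergence of the graphs of the enlargements. In finite dimensions it is Painlev\'e--Kuratowski convergence.

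Let $M$ be the closed affine hull of $\dom\F$. It contains the domain of every member of $\cH(T)$. Write $\ri\dom\F$ for the interior of $\dom\F$ in $M$. Our interiority condition is
\[
(\mathrm{QC})\qquad \ri\dom\F\ne\emptyset .
\]
It always holds when $\dim X<\infty$. The next lemma is a standard property of convex functions, which we prove in the form needed below.

\begin{Lem}\label{lem:unif}
Let $g_n\to g$ in $\cH(T)$ and $z\in M$. If $g$ is bounded above on $M\cap B(z,\rho)$, then $g_n\to g$ uniformly on $M\cap B(z,\rho/2)$.
\end{Lem}

\begin{proof}
Since $g\ge\pi$, the function $g$ is bounded on $M\cap B(z,\rho)$. It therefore has a Lipschitz constant $K$ on $M\cap B(z,3\rho/4)$. Take $R$ so large that $B_R$ contains all $(y,r)$ with $y\in M\cap B(z,\rho)$ and $\pi(y)\le r\le g(y)+1$. Choose $\epsilon_n>\haus_R(g_n,g)$ with $\epsilon_n\to0$.

Let $n$ be large and $y\in M\cap B(z,\rho/2)$. The ball of $M\times\R$ with center $(y,g(y)+2(K+1)\epsilon_n)$ and radius $2\epsilon_n$ lies in $\epi g\cap B_R$. Its center belongs to $\epi g_n$, since otherwise separation in $M\times\R$ would give a point of the ball at distance greater than $\epsilon_n$ from $\epi g_n$. Hence $g_n(y)\le g(y)+2(K+1)\epsilon_n$. It follows that $(y,g_n(y))\in B_R$. This point is then within $\epsilon_n$ of $\epi g$, which gives $g(y)\le g_n(y)+(K+1)\epsilon_n$.
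\end{proof}

\section{Two representations of additive enlargements}

Let $\widetilde T(x,\tau):=T(x)\times\{\tau\}$, a maximally monotone operator on $X\times\R$. For $k\le g$ in $\cH(T)$, we take $2g-k$ to be $+\infty$ outside $\dom g$. Then $2g-k\ge\pi$, with equality exactly on $\gph T$. So $2g-k$ still represents $T$, although we do not require it to be convex or lower semicontinuous.

\begin{Thm}\label{thm:rep}
Let $g\in\cH(T)$ and $E=L^g$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $E$ is additive.
\item[(ii)] $E=\breve T_h$, where $h=2g-k$ for some $k\in\cH(T)$ with $k\le g$.
\item[(iii)] There is $\widetilde E\in\E_\cH(\widetilde T)$ such that $E(\epsilon,x)=\{x^*:(x^*,0)\in\widetilde E(\epsilon,(x,0))\}$ for all $\epsilon\ge0$ and $x\in X$.
\end{itemize}
\end{Thm}

\begin{proof}
Both (ii) and (iii) imply (i), by the observation following \eqref{eq:dom}.

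(i)$\Rightarrow$(ii). Define
\begin{equation}\label{eq:iter}
k_0:=\F,\qquad k_{n+1}:=\cJ(2g-k_n).
\end{equation}
If $\F\le k_n\le g$, then $2g-k_n$ majorizes $g$ and equals $\pi$ on $\gph T$. Hence $\F\le k_{n+1}\le\cJ g\le g$, and the sequence is well defined. The map $k\mapsto\cJ(2g-k)$ preserves order and $k_0\le k_1$, so the sequence is nondecreasing. Its supremum $k$ belongs to $\cH(T)$ and satisfies $k\le g$. For $h:=2g-k=\inf_n(2g-k_n)$ we obtain
\[
\cJ h=\sup_n\cJ(2g-k_n)=k.
\]
Thus $\cA h=g$ on all of $Z$, and $\breve T_h=E$.

(i)$\Rightarrow$(iii). The set
\[
\{(z,d,r)\in Z\times\R\times\R:\ r\ge\cJ g(z),\ \dist((z,r),\epi g)\le d\}
\]
is closed, convex, and stable under increasing $r$. It is therefore the epigraph of a lower semicontinuous convex function $\psi(z,d)$. We have $\inf_d\psi(z,d)=\cJ g(z)$, and $\cJ g\le g$ gives $\psi(z,0)=g(z)$. Put
\[
H(z,\tau,\tau^*):=\psi(z,\tau^*-\tau)+\tfrac14(\tau+\tau^*)^2 .
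\]
Then $H(z,\tau,\tau^*)\ge\pi(z)+\tau\tau^*$, with equality when $z\in\gph T$ and $\tau^*=\tau$. So $H\in\cH(\widetilde T)$. Moreover, $H(z,0,0)=g(z)$ and
\[
\cJ H(z,0,0)=\sup_w\Big\{[z,w]-\inf_{\tau,\tau^*}H(w,\tau,\tau^*)\Big\}=\cJ\cJ g(z)=g(z).
\]
Hence $\cA H(z,0,0)=g(z)$, and $\widetilde E:=L^{\cA H}$ has the required property.
\end{proof}

\begin{Rem}
Put $c(z,w):=g(z)+g(w)-[z,w]$. Unwinding \eqref{eq:iter} gives $h=g+u$ on $\dom g$, where
\[
u(z)=\inf\Big\{\sum_{j=1}^{n}c(z_{j-1},z_j):\ n\ge1,\ z_0\in\gph T,\ z_n=z\Big\}.
\]
Additivity says that $c\ge0$, and \eqref{eq:main} becomes $u(z)=\inf_w\{u(w)+c(w,z)\}$ on $\dom g$. This is the Lax--Oleinik equation of discrete weak KAM theory, where solving it by an infimum over chains, the Ma\~n\'e potential, is classical \cite{Z}. The same idea underlies Rockafellar's integration of cyclically monotone operators \cite{R}. Formal differentiation of \eqref{eq:main} gives $\nabla h+(\nabla h)^{-1}=2\nabla g$, which has the form of Herman's equation for invariant graphs of twist maps \cite{H}. We use no results from weak KAM theory or from the theory of twist maps.
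\end{Rem}

By \cite[Corollary 3.5]{BMRT}, $\breve T_h$ is max-add whenever $h$ is autoconjugate. Inequality \eqref{eq:dom} yields the converse.

\begin{Pro}\label{pro:maxadd}
For $h\in\cH(T)$, the enlargement $\breve T_h$ is max-add if and only if $\cJ h=h$. Hence each max-add enlargement equals $\breve T_h$ for exactly one $h\in\cH(T)$.
\end{Pro}

\begin{proof}
If $\cJ g=g$, then $\cA g=g$. By Theorem~\ref{thm:known}(b), it remains to show that $\cA h=g=\cJ g$ forces $h=g$. Let $[\cdot,w]\in\partial g(z)$. Then $g(z)+g(w)=[z,w]$, so $u(z)=u(w)$ by \eqref{eq:dom}. Consequently $h(z)+\cJ h(w)=[z,w]$, that is, $[\cdot,w]\in\partial h(z)$. Two proper lower semicontinuous convex functions with $\partial g\subset\partial h$ differ by a constant \cite{R}. The constant is zero because $g=h$ on $\gph T$.
\end{proof}

\section{The size of the family $\E_\cH(T)$}

\subsection{An obstruction}

If $h\in\cH(T)$ and $\cA h$ is affine on a convex set, then so are $h$ and $\cJ h$. We prescribe $\cA h$ to be affine on a piece of a slab and on a segment. The data are chosen so that the right-hand side of \eqref{eq:dom} vanishes between each face of the slab and one endpoint of the segment. This ties the slopes of $h$ and $\cJ h$ on the slab to their values on the segment, and an asymmetric choice makes the two incompatible.

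Fix $z,w,e\in Z$ and $r,t\in\R$ with
\[
r+t=[z,w],\qquad \kappa:=-[e,e]>0 .
\]
Define three affine functions on $Z$ by
\begin{equation}\label{eq:affine}
\xi(y):=-\frac{[y-z,e]}{\kappa},\qquad
\ell(y):=[y,w]-t+2\kappa,\qquad
m(y):=[y,z]-r .
\end{equation}
Note that $\xi(z)=0$ and $\xi(y+\alpha e)=\xi(y)+\alpha$. Given a set $W$ with $z\in W\subset\{\xi=0\}$, put $w_\beta:=w-\beta e$ and
\begin{equation}\label{eq:CI}
C:=\{y+\alpha e:y\in W,\ -2\le\alpha\le1\},\qquad
I:=\{w_\beta:-1\le\beta\le2\}.
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:key}
\ell(y)+m(w_\beta)-[y,w_\beta]=\kappa\,(2-\beta\xi(y))\qquad(y\in Z,\ \beta\in\R).
\end{equation}
On $C\times I$ this quantity is nonnegative. It vanishes when $(\xi(y),\beta)$ is $(-2,-1)$ or $(1,2)$.

\begin{Lem}\label{lem:obs}
Let $h\in\cH(T)$ and $0\le\eta\le\kappa/2$. Assume that $|\cA h-\ell|\le\eta$ on $C$ and $|\cA h-m|\le\eta$ on $I$. Then, after replacing $h$ by $\cJ h$ if necessary, there are $\bar w\in I$ and $\tau\in\R$ such that
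\[
|h(y)-[y,\bar w]+\tau|\le5\eta\quad(y\in C),\qquad
\cJ h(\bar w)\ge\tau+2\kappa-7\eta .
\]
\end{Lem}

\begin{proof}
Write $k=\cJ h$, $g=\cA h$ and $u=h-g$. These functions are finite on $C\cup I$. Define $c,\gamma\in\R$ by
\[
u(w_{-1})=c-2\kappa\gamma,\qquad u(w_2)=c+\kappa\gamma .
\]
Interchanging $h$ and $k$ preserves $g$ and changes the sign of $u$, so we may assume $\gamma\ge0$.

Let $v:=c+\kappa\gamma\xi$. By \eqref{eq:dom} and \eqref{eq:key}, we have $|u-v|\le2\eta$ at the points of $C$ where $\xi=-2$ or $\xi=1$. At those points,
\begin{equation}\label{eq:upper}
h\le\ell+v+3\eta,\qquad k\le\ell-v+3\eta .
\end{equation}
Convexity along the segments parallel to $e$ extends \eqref{eq:upper} to all of $C$. Since $h=2g-k$, we conclude that
\begin{equation}\label{eq:flat}
|h-\ell-v|\le5\eta\quad\text{on }C .
\end{equation}

Next we bound $\gamma$. The Fenchel--Young inequality and \eqref{eq:upper} give
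\[
[z,w_{-1}]\le k(z)+h(w_{-1})\le\big(\ell(z)-c+3\eta\big)+\big(m(w_{-1})+c-2\kappa\gamma+\eta\big).
\]
By \eqref{eq:key}, this means $\kappa(\gamma-1)\le2\eta$. In particular $\gamma\le2$, so $\bar w:=w_\gamma$ belongs to $I$. Put $\tau:=m(\bar w)-2\kappa-c$. Then \eqref{eq:key} gives $\ell+v=[\cdot,\bar w]-\tau$, and \eqref{eq:flat} is the first assertion.

Finally, the convex function $h-m$ is at most $u+\eta$ at $w_{-1}$ and $w_2$. Interpolation at $\beta=\gamma$ yields
\[
h(\bar w)-m(\bar w)\le c-2\kappa\gamma+(\gamma+1)\kappa\gamma+\eta
=c+\gamma\kappa(\gamma-1)+\eta\le c+5\eta .
\]
Therefore $k(\bar w)=2g(\bar w)-h(\bar w)\ge m(\bar w)-c-7\eta=\tau+2\kappa-7\eta$.
\end{proof}

\begin{Cor}\label{cor:obs}
Assume that
\begin{equation}\label{eq:absorb}
\text{for each }y\in\dom\F\text{ there is }\theta\in(0,1)\text{ with }(1-\theta)z+\theta y\in C .
\end{equation}
If $g\in\cH(T)$ equals $\ell$ on $C$ and $m$ on $I$, then $L^g\notin\E_\cH(T)$.
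\end{Cor}

\begin{proof}
Otherwise $g=\cA h$ with $h\in\cH(T)$, and Lemma~\ref{lem:obs} applies with $\eta=0$. The convex function $\varphi:=h-[\cdot,\bar w]+\tau$ vanishes on $C$. For $y\in\dom h\subset\dom\F$, condition \eqref{eq:absorb} gives $0=\varphi((1-\theta)z+\theta y)\le\theta\varphi(y)$. Thus $\varphi\ge0$ on $Z$, which means $\cJ h(\bar w)\le\tau$. This contradicts $\cJ h(\bar w)\ge\tau+2\kappa$.
\end{proof}

\subsection{The main theorem}

There is room for the obstruction arbitrarily close to the smallest enlargement, as the next lemma shows. Since every enlargement contains the smallest one, this will let us insert the obstruction near any additive enlargement.

\begin{Lem}\label{lem:place}
Assume that $\F\ne\sigma_T$, and let $\delta>0$. There are $p=(z,r)$ and $q=(w,t)$, each at distance less than $\delta$ from $\epi\sigma_T$, such that
\[
\Delta(p,q)=0,\qquad r>\F(z),\qquad t>\F(w),
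\]
and $z,w$ lie in a common open segment contained in $\dom\F$. Under $(\mathrm{QC})$ we may also require $z,w\in\ri\dom\F$.
\end{Lem}

\begin{proof}
The function $\omega:=\dist(\cdot,\epi\sigma_T)$ is convex, continuous, and nonincreasing in the last coordinate. Join a point of $\gph T$ to a point where $\F<\sigma_T$. On this closed segment $\F$ is finite, convex and lower semicontinuous, hence continuous. So the segment contains a point $z_0$ for which $p_0:=(z_0,\F(z_0))$ satisfies $0<\omega(p_0)<\delta$. By Theorem~\ref{thm:known}(a),
\[
\inf_{\epi\F}\Delta(p_0,\cdot)=\F(z_0)-\sigma_T(z_0)<0,\qquad
\inf_{\epi\sigma_T}\Delta(p_0,\cdot)=0 .
\]
Choose first $q'\in\epi\F$ with $\Delta(p_0,q')<0$, and then $\theta\in(0,1)$ with $\theta\omega(q')<\delta$. Then choose $q''\in\epi\sigma_T$ with $\Delta(p_0,q'')$ so small that $q_0:=\theta q'+(1-\theta)q''$ satisfies $\Delta(p_0,q_0)<0$. We now have $p_0,q_0\in\epi\F$ and
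\[
\omega(p_0)<\delta,\qquad\omega(q_0)<\delta,\qquad\Delta(p_0,q_0)<0 .
\]
These inequalities survive small perturbations. Since $\F\ge\pi$, the last one forces the $Z$-components of $p_0$ and $q_0$ to differ.

Under $(\mathrm{QC})$, first move both points slightly toward a point of $\epi\F$ lying over $\ri\dom\F$. In either case, then move each point slightly toward the other. Finally, increase both last coordinates by the same positive amount, so that $\Delta$ becomes zero. The resulting points have all the stated properties.
\end{proof}

\begin{Thm}\label{thm:main}
Let $T$ be a maximally monotone operator on a reflexive Banach space, and assume that $\E(T)$ has more than one element.
\begin{itemize}
\item[(i)] The set $\E_a(T)\setminus\E_\cH(T)$ is dense in $\E_a(T)$.
\item[(ii)] If $(\mathrm{QC})$ holds, in particular if $\dim X<\infty$, then $\E_\cH(T)$ is nowhere dense in $\E_a(T)$.
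\end{itemize}
\end{Thm}

\begin{proof}
Fix $g_0\in\cH_a(T)$ and $R,\epsilon>0$. We construct $g\in\cH_a(T)$ with $\haus_R(g,g_0)\le\epsilon$ that lies outside $\cA(\cH(T))$. Under $(\mathrm{QC})$, it will lie outside the closure of that set.

\smallskip
\emph{Step 1: the position of the obstruction.} Put
\[
\delta:=\frac{\epsilon}{2(R+1)},\qquad
S:=(\epi g_0\cap B_R)+(0,\epsilon),\qquad
U:=\{\dist(\cdot,\epi g_0)\le2\delta\}.
\]
For $p'\in S$, the function $\Delta(p',\cdot)$ is $(R+1)$-Lipschitz and is at least $\epsilon$ on $\epi g_0$. Hence
\begin{equation}\label{eq:SU}
\Delta\ge0\quad\text{on }S\times U .
\end{equation}

Take $p=(z,r)$ and $q=(w,t)$ from Lemma~\ref{lem:place}, and let $p^+:=p+(0,\delta)$ and $q^+:=q+(0,\delta)$. Since $\F\ge\pi$, both $\Delta(p,p)$ and $\Delta(q,q)$ are positive. Thus $\Delta$ is positive at every pair formed from $p,q,p^+,q^+$, except $(p,q)$ and $(q,p)$. Choose $\rho\in(0,\delta)$ so small that, for the four balls of radius $\rho$ about these points,
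\begin{equation}\label{eq:balls}
\begin{gathered}
\Delta>0\text{ on every product of two of them, equal or not,}\\
\text{other than }B(p,\rho)\times B(q,\rho)\text{ and }B(q,\rho)\times B(p,\rho).
\end{gathered}
\end{equation}
All four balls lie in $U$, because $\epi\sigma_T\subset\epi g_0$. Under $(\mathrm{QC})$, the restriction of $\F$ to $M$ is continuous at $z$ and $w$. In that case we also require
\begin{equation}\label{eq:rho}
\F\le r\text{ on }M\cap B(z,\rho),\qquad \F\le t\text{ on }M\cap B(w,\rho).
\end{equation}

\smallskip
\emph{Step 2: the slab and the segment.} We have
\[
[w-z,w-z]=-\Delta(p,p)-\Delta(q,q)<0 .
\]
So we may use \eqref{eq:affine} with $e:=\mu(w-z)$ for any $\mu>0$. As $\mu\to0$ we have $\kappa\to0$, while $\ell(z)=r+2\kappa$ and $m(w)=t$. The restriction of $\F$ to the line through $z$ and $w$ is continuous at both points. We can therefore fix $\mu$ so small that
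\begin{itemize}
\item[(a)] $\F(y)<\ell(y)$ and $(y,\ell(y))\in B(p,\rho/4)$ for all $y=z+\alpha e$ with $|\alpha|\le3$;
\item[(b)] $(y,m(y))\in\epi\F\cap B(q,\rho/4)$ for all $y\in I$;
\item[(c)] $q^-:=(w,t-2\kappa)\in\epi\F\cap B(q,\rho)$.
\end{itemize}
Define
\[
N:=\{y:(y,\ell(y))\in\epi\F\cap B(p,\rho/2)\},\qquad
W:=\{y:\xi(y)=0,\ y-2e\in N,\ y+e\in N\},
\]
and let $C$ be as in \eqref{eq:CI}. These three sets are closed and convex, $z\in W$, and $C\subset N$.

To check \eqref{eq:absorb}, let $y\in\dom\F$ and $y_\theta:=(1-\theta)z+\theta y$, so that $\xi(y_\theta)=\theta\xi(y)$. For $\alpha\in\{-2,1\}$,
\begin{equation}\label{eq:ytheta}
y_\theta-\xi(y_\theta)e+\alpha e=(1-\theta)(z+\alpha_\theta e)+\theta y,
\qquad\alpha_\theta:=\frac{\alpha-\theta\xi(y)}{1-\theta},
\end{equation}
and $\alpha_\theta\to\alpha$ as $\theta\to0$. The convex function $\F-\ell$ is finite at $y$. By (a), it is bounded above by a negative number on $\{z+\alpha e:|\alpha|\le3\}$. Hence both points \eqref{eq:ytheta} lie in $N$ for small $\theta$. Thus $y_\theta-\xi(y_\theta)e\in W$, and $y_\theta\in C$ for small $\theta$.

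\smallskip
\emph{Step 3: proof of} (i). Let
\[
\Gamma_C:=\{(y,\ell(y)):y\in C\}\subset B(p,\rho),\qquad
\Gamma_I:=\{(y,m(y)):y\in I\}\subset B(q,\rho),
\]
and
\[
\Gamma:=S\cup\Gamma_C\cup\Gamma_I\cup\Big(\epi\F\cap\big(B(p^+,\rho)\cup B(q^+,\rho)\big)\Big).
\]
Then $\Gamma\subset\epi\F\cap U$. This set is additive: pairs with a member in $S$ are covered by \eqref{eq:SU}, pairs in $\Gamma_C\times\Gamma_I$ by \eqref{eq:key}, and the remaining pairs by symmetry and \eqref{eq:balls}. Let $g:=g_\Gamma\in\cH_a(T)$. Since $U$ is closed and convex, we have $S\subset\epi g\subset U$. Hence $\haus_R(g,g_0)\le\epsilon$.

The function $\Delta(q^-,\cdot)$ vanishes on $\Gamma_C$. By \eqref{eq:SU} and \eqref{eq:balls}, it is nonnegative on the rest of $\Gamma$. In the same way, $\Delta(p,\cdot)$ vanishes on $\Gamma_I$ and is nonnegative on the rest of $\Gamma$. Lemma~\ref{lem:gen} gives $g\ge\ell$ and $g\ge m$. As $\Gamma\subset\epi g$, we obtain $g=\ell$ on $C$ and $g=m$ on $I$. Corollary~\ref{cor:obs} now proves (i).

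\smallskip
\emph{Step 4: proof of} (ii). Assume $(\mathrm{QC})$, and suppose that $\cA h_n\to g$ with $h_n\in\cH(T)$. By \eqref{eq:rho} and the definition of $\Gamma$, we have $g\le r+\delta$ on $M\cap B(z,\rho)$ and $g\le t+\delta$ on $M\cap B(w,\rho)$. Lemma~\ref{lem:unif} shows that
\[
\eta_n:=\sup\big\{|\cA h_n(y)-g(y)|:\ y\in M\cap\big(B(z,\rho/2)\cup B(w,\rho/2)\big)\big\}\to0 .
\]
The set in this supremum contains $C\cup I$. For large $n$ we apply Lemma~\ref{lem:obs}, replacing $h_n$ by $\cJ h_n$ if necessary. We obtain $\bar w_n\in I$ and $\tau_n\in\R$ such that $\varphi_n:=h_n-[\cdot,\bar w_n]+\tau_n$ satisfies $|\varphi_n|\le5\eta_n$ on $C$, and
\begin{equation}\label{eq:high}
\cJ h_n(\bar w_n)\ge\tau_n+2\kappa-7\eta_n .
\end{equation}

Since $z\in\ri\dom\F$, condition \eqref{eq:absorb} shows that the closed convex set $C-z$ is absorbing in the Banach space $M-z$. By Baire's theorem, $C\supset M\cap B(z,\rho_0)$ for some $\rho_0>0$. Off $M$ we have $\varphi_n=+\infty$. Thus $\varphi_n\ge-5\eta_n$ on $B(z,\rho_0)$, while $\varphi_n(z)\le5\eta_n$. Convexity gives
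\[
\varphi_n(y)\ge-5\eta_n-\frac{10\eta_n}{\rho_0}\|y-z\|\qquad(y\in Z).
\]
The right-hand side is concave and continuous, so the Hahn--Banach theorem places a continuous affine function between the two sides. Hence $\varphi_n\ge-5\eta_n+[\cdot-z,v_n]$ for some $v_n\in Z$ with $\|v_n\|\le10\eta_n/\rho_0$. Equivalently,
\begin{equation}\label{eq:low}
\cJ h_n(\bar w_n+v_n)\le\tau_n+5\eta_n+[z,v_n].
\end{equation}
In particular, $\bar w_n+v_n\in M$.

Now $\pi\le\cJ h_n\le2\cA h_n-\pi$. For large $n$, the convex functions $\cJ h_n$ are therefore uniformly bounded on $M\cap B(w,\rho/2)$, and they have a common Lipschitz constant on $M\cap B(w,\rho/3)$. Since $\bar w_n\in B(w,\rho/4)$ and $v_n\to0$, it follows that
\[
\cJ h_n(\bar w_n)-\cJ h_n(\bar w_n+v_n)\to0 .
\]
By \eqref{eq:high} and \eqref{eq:low}, the lower limit of this difference is at least $2\kappa>0$, a contradiction. Thus the complement of the closure of $\cA(\cH(T))$ is dense in $\cH_a(T)$, which is (ii).
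\end{proof}

\begin{Cor}\label{cor:iff}
One has $\E_\cH(T)=\E_a(T)$ if and only if $\cH(T)$ is a singleton.
\end{Cor}

\begin{proof}
We have $\emptyset\ne\E_\cH(T)\subset\E_a(T)\subset\E(T)$. If $\cH(T)$ is a singleton, these families coincide. Otherwise Theorem~\ref{thm:main}(i) applies.
\end{proof}

\section{The case $T=\partial f$}

Let $f:X\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its $\epsilon$-subdifferential is the enlargement associated with the autoconjugate representation $f^{FY}(x,x^*):=f(x)+f^*(x^*)$.

\begin{Cor}
One has $\E_\cH(\partial f)=\E_a(\partial f)$ if and only if the $\epsilon$-subdifferential is the largest enlargement of $\partial f$. If it is not the largest, then $\E_\cH(\partial f)$ is nowhere dense in $\E_a(\partial f)$, provided that $\dim X<\infty$ or that both $\dom f$ and $\dom f^*$ have interior points.
\end{Cor}

\begin{proof}
The $\epsilon$-subdifferential is the largest enlargement exactly when $\mathcal F_{\partial f}=f^{FY}$. Since $\cJ f^{FY}=f^{FY}$, this is equivalent to $\mathcal F_{\partial f}=\sigma_{\partial f}$, as also noted in \cite[Lemma 3.1]{AD}. Corollary~\ref{cor:iff} gives the first assertion. The second follows from Theorem~\ref{thm:main}(ii), because $\dom f\times\dom f^*\subset\dom\mathcal F_{\partial f}$.
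\end{proof}

The obstruction can be written out for the simplest quadratic function.

\begin{Exa}
Let $X=\R$ and $f(x)=x^2/2$, so that $T$ is the identity. Let $E$ be the smallest member of $\E(T)$ whose graph contains the six points
\[
(\epsilon,x,x^*)=(7,-1,3),\ (7,-3,1),\ (40,-4,6),\ (40,-6,4),\ (1,1,-1),\ (40,4,-4).
\]
Then $E$ is additive and $E\notin\E_\cH(T)$.

To see this, use the coordinates $s=(x^*+x)/2$ and $d=(x^*-x)/2$ on $Z$. Then $[y,y']=2ss'-2dd'$ and $\F=s^2$. The function $\sigma_T$ equals $s^2$ on $\{d=0\}$ and $+\infty$ elsewhere. In these coordinates take
\[
z=(0,4),\quad w=(0,-2),\quad e=(0,1),\quad r=t=8,\quad W=\{|s|\le1,\ d=4\}.
\]
This gives $\kappa=2$, $\ell=4d-4$, $m=-8d-8$, and
\[
C=\{|s|\le1,\ 2\le d\le5\},\qquad I=\{s=0,\ -4\le d\le-1\}.
\]
Let $\Gamma\subset\epi\F$ be the union of the graphs of $\ell|_C$ and $m|_I$. The six listed points correspond to the vertices of these two graphs. The set $\Gamma$ is additive, by \eqref{eq:key} and because $[\cdot,\cdot]$ is negative on $C\times C$ and on $I\times I$. Hence $E=L^{g_\Gamma}$ is additive. Moreover, $\ell,m\le\sigma_T$, while $m\le\ell$ on $C$ and $\ell\le m$ on $I$. So $g_\Gamma=\ell$ on $C$ and $g_\Gamma=m$ on $I$. Since $z$ is interior to $C$, Corollary~\ref{cor:obs} applies.
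\end{Exa}

Our last result shows that Theorem~\ref{thm:main}(ii) fails without $(\mathrm{QC})$. As in Theorem~\ref{thm:rep}(iii), extra variables remove the obstruction. Here they are found among the distant coordinates of the space itself.

\begin{Thm}\label{thm:compact}
Let $X=\ell^2$, let $\lambda_1\ge\lambda_2\ge\dots$ be positive numbers tending to zero, and let $T=\partial f$ with $f(x)=\frac12\sum_j\lambda_jx_j^2$. Then both $\E_\cH(T)$ and $\E_a(T)\setminus\E_\cH(T)$ are dense in $\E_a(T)$.
\end{Thm}

\begin{proof}
For $y=(x,x^*)$ put
\[
s_j(y):=\frac{x_j^*+\lambda_jx_j}{2\sqrt{\lambda_j}},\qquad
d_j(y):=\frac{x_j^*-\lambda_jx_j}{2\sqrt{\lambda_j}} .
\]
Direct computation gives
\[
[y,y']=2\sum_j\big(s_j(y)s_j(y')-d_j(y)d_j(y')\big),\qquad \F(y)=\sum_js_j(y)^2,
\]
and $\Sigma:=\epi\sigma_T=\{(a,r):a\in\gph T,\ r\ge\pi(a)\}$. In particular $\F\ne\sigma_T$, so the second set in the statement is dense by Theorem~\ref{thm:main}(i).

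Fix $g_0\in\cH_a(T)$ and $0<\epsilon\le1\le R$. Let $Z_n$ be the space of pairs $(x,x^*)$ supported on the first $n$ coordinates, and let $\Pi_n$ be the coordinate projection onto $Z_n$. We also write $\Pi_n(y,r):=(\Pi_ny,r)$. Then $\Pi_n$ maps each of $\Sigma$ and $\epi\F$ into itself. Below, $o(1)$ denotes a bound that depends only on $n$, $R$ and $(\lambda_j)$, and tends to zero as $n\to\infty$.

\smallskip
\emph{Step 1: the tails are negligible.} Since $x_j^*=2\sqrt{\lambda_j}\,s_j-\lambda_jx_j$, every $(x,x^*,r)\in\epi\F\cap B_{2R}$ satisfies
\begin{equation}\label{eq:tail}
\Big(\sum_{j>n}|x_j^*|^2\Big)^{1/2}\le2\sqrt{2R\lambda_n}+2R\lambda_n=o(1).
\end{equation}
We claim that, for all $g\in\cH(T)$,
\begin{equation}\label{eq:claim}
p\in\epi g\cap B_{2R},\quad p'\in\epi\F\cap B_{2R},\quad \Pi_np=\Pi_np'
\quad\Longrightarrow\quad\dist(p',\epi g)\le o(1).
\end{equation}
By \eqref{eq:tail}, the $X^*$-components of $p$ and $p'$ differ by at most $o(1)$. Let $v$ be the $X$-component of $p'-p$. It is supported beyond $n$, and $\|v\|\le4R$. For large $n$ put $\theta:=\sqrt{\lambda_n}<1$ and $a:=(v,Tv)/\theta\in\gph T$. Then $\epi g$ contains
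\[
(1-\theta)p+\theta\,(a,\pi(a))=(1-\theta)p+\big(v,\,Tv,\,\langle v,Tv\rangle/\theta\big).
\]
Since $\|Tv\|\le4R\lambda_n$, this point is within $o(1)$ of $p'$. This proves \eqref{eq:claim}.

\smallskip
\emph{Step 2: construction of $h$.} Let
\[
S:=(\epi g_0\cap B_R)+(0,\epsilon),\qquad P:=\Pi_n(S\cup\Sigma)\subset\epi\F .
\]
We have $\Delta\ge2\epsilon$ on $S\times S$. By \eqref{eq:tail}, applying $\Pi_n$ changes these values by at most $o(1)$. Together with \eqref{eq:Fsigma}, this shows that $P$ is additive for large $n$. Put
\[
Q:=\{q\in Z_n\times\R:\Delta(q,\cdot)\ge0\text{ on }P\}.
\]
For $q\in Q$ and $p\in\Sigma$ we have $\Delta(q,p)=\Delta(q,\Pi_np)\ge0$. Hence $Q\subset\epi\F$.

Define a linear map $\Phi:Z_n\to Z_{2n}$ by setting $d_{n+j}(\Phi w):=d_j(w)$ for $1\le j\le n$, with all other $d_j(\Phi w)$ and all $s_j(\Phi w)$ equal to zero. For $w,w'\in Z_n$ we then have $\F(w\pm\Phi w)=\F(w)$, $[w',\Phi w]=0$, and
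\[
[w+\Phi w,\,w'-\Phi w']=2\sum_js_j(w)s_j(w')\le\F(w)+\F(w').
\]
Consequently, the sets
\[
\Gamma^\pm:=\Sigma\cup P\cup\{(w\pm\Phi w,t):(w,t)\in Q\}
\]
lie between $\Sigma$ and $\epi\F$, and $\Delta\ge0$ on $\Gamma^+\times\Gamma^-$. It follows that
\[
h(y):=\sup\{[y,w]-t:(w,t)\in\Gamma^-\}
\]
belongs to $\cH(T)$, with $\Gamma^+\subset\epi h$ and $\Gamma^-\subset\epi\cJ h$. Let $g_n:=\cA h$.

\smallskip
\emph{Step 3: $g_n$ is close to $g_0$.} We have $P\subset\epi h\cap\epi\cJ h\subset\epi g_n$. By \eqref{eq:claim}, every point of $S$ is therefore within $o(1)$ of $\epi g_n$.

For the other direction, let $(w,t)\in Q$. Averaging the inequalities $h\ge[\cdot,w-\Phi w]-t$ and $\cJ h\ge[\cdot,w+\Phi w]-t$ gives
\[
g_n(y)\ge[y,w]-t=[\Pi_ny,w]-t\qquad(y\in Z).
\]
The set $\overline{\conv}\,P$ is the epigraph of a proper lower semicontinuous convex function on $Z_n$, and $Q$ parametrizes all affine minorants of that function. Hence $\Pi_n(\epi g_n)\subset\overline{\conv}\,P$.

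Every point of $\conv P$ is the projection of some $(y,r)\in\conv(S\cup\Pi_n\Sigma)$. Such a point lies in $\epi g_0$ and satisfies $\|y-\Pi_ny\|\le R$. By weak compactness, every point of $\overline{\conv}\,P$ is also the projection of a point with these two properties. Thus, for each $p'\in\epi g_n\cap B_R$, there is $p\in\epi g_0\cap B_{2R}$ with $\Pi_np=\Pi_np'$. By \eqref{eq:claim}, $\dist(p',\epi g_0)\le o(1)$.

We have shown that $\haus_R(g_n,g_0)\le\epsilon+o(1)$. Since $g_n\in\cA(\cH(T))$ and $R,\epsilon$ were arbitrary, $\E_\cH(T)$ is dense in $\E_a(T)$.
\end{proof}

\end{document}
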